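# Conjugacy of the Perturbed Unified Skew-Normal Family Beyond Scale Mixtures, with Application to Asymmetric Links and Multinomial Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onorati and Liseo proved that the Perturbed Unified Skew-Normal (pSUN) family is conjugate to binary regression when the link is a scale mixture of Gaussian CDFs. We show that the same family, with no enlargement, is conjugate to every location-scale mixture link whose standardized location has sub-Gaussian tails. This moment condition cannot be weakened. For pSUN priors with a Gaussian kernel, we give a necessary and sufficient condition for conjugacy within a class of links that contains all those with an analytic log-concave density. These priors are also conjugate to the multinomial logit model, and we determine the number of latent variables required up to a constant factor.

*Keywords:* Asymmetric Link; Conjugate Prior; Location-Scale Mixture; Multinomial Logistic Regression.

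## 1 Introduction

Exact conjugacy in binary regression is a recent subject. Durante (2019) showed that the Unified Skew-Normal (SUN) family of Arellano-Valle and Azzalini (2006) is conjugate to the probit model. The result was extended to multinomial probit by Fasano and Durante (2022). Anceschi et al. (2023) extended it to all products of Gaussian densities and CDFs, which include skew-normal links. Zhang et al. (2023) and Karling et al. (2024) allow skew-elliptical errors, but they give the errors and the coefficients a joint skew-elliptical law, which ties the prior to the link.

The closest work is Onorati and Liseo (2022), hereafter OL, who introduced the pSUN family. Their Theorem 2 states that it is conjugate whenever the link is $\Lambda(x)=\mathrm E\,\Phi(Sx)$ for a random $S>0$. Such links are symmetric. OL give no necessary condition, and they leave the multinomial logit model open. We know of no later result that settles these questions.

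We prove three results, all for the family as OL define it.

1. Every pSUN prior is conjugate to every link $\Lambda(x)=\mathrm E\,\Phi(Sx+U)$ with $\mathrm E\,e^{\eta U^2}<\infty$ for some $\eta>0$. The links of OL are the case $U=0$. The statement fails if $\eta U^2$ is replaced by any function of smaller order.
2. For priors with a Gaussian kernel and regular links, conjugacy is equivalent to one inequality for the link in the complex plane.
3. These priors are conjugate to the multinomial logit model. With $n$ observations and $K$ categories, $20n\binom K2$ new latent variables suffice, and $n\binom K2$ are in general necessary.

Section 2 establishes the closure property behind these results. Section 3 treats binary regression and Section 4 the multinomial model. Examples follow in Section 5 and final remarks in Section 6. All proofs are in the Supplementary Materials below.

## 2 The Perturbed SUN Distribution and Random Offsets

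Let $\phi_\Theta$ and $\Phi_\Theta$ be the density and CDF of $N(0,\Theta)$, with no subscript in the standard scalar case. We write $\circ$ for the componentwise product and $\langle x\rangle=\sqrt{1+x^2}$.

**Definition 1.** A *selection function of order $m$* on $\mathbb R^p$ is a function
$$G(\beta)=\int\Phi_\Theta\big(s\circ(A\beta+b)\big)\,Q(ds),\tag{1}$$
where $A\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$, $\Theta$ is positive definite, and $Q$ is a finite nonzero measure on $(0,\infty)^m$. A $\mathrm{pSUN}_{p,m}$ density is a density proportional to
$$\phi_{\Omega,Q_W}(\beta-\xi)\,G(\beta).\tag{2}$$
The *kernel* $\phi_{\Omega,Q_W}$ is the density of $\mathrm{diag}^{1/2}(W)Z$, where $Z\sim N_p(0,\Omega)$ is independent of the positive vector $W\sim Q_W$. It is *Gaussian* when $W=(1,\dots,1)$.

This is the density in Theorem 1 of OL. To recover their parameters, normalize $Q$, absorb the diagonal of $\Theta$ into $s$, put $V_j=s_j^{-2}$, and express $A\beta+b$ in terms of the standardized $\beta$. Gaussian and SUN laws have a Gaussian kernel. Selection functions are closed under affine substitutions. They are also closed under products, where the orders add.

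In (1) only the scales are random. The next theorem shows that random offsets can nevertheless be reproduced exactly.

**Theorem 1.** *Let $\ell_1,\dots,\ell_k$ be affine functions of $\beta$. Let $\nu$ be a nonzero measure on $(0,\infty)^k\times\mathbb R^k$ such that*
$$\int e^{\eta|u|^2}\,\nu(ds,du)<\infty\quad\text{for some }\eta>0.\tag{3}$$

*A. The function $\int\prod_j\Phi(s_j\ell_j(\beta)+u_j)\,d\nu$ is a selection function of order $5k$.*

*B. The function $\int\prod_j\phi(s_j\ell_j(\beta)+u_j)\,d\nu$ is a selection function of order $20k$.*

**Proof:** Section S.1.

The construction is explicit. Each latent variable is correlated with four auxiliary ones whose rows in $A$ are zero. Truncating these four at suitable random levels leaves the first variable exactly Gaussian, with any prescribed mean.

## 3 Bayesian Linear Binary Regression

Let $Y_1,\dots,Y_n$ be independent given $\beta$, with $\mathrm P(Y_i=1\mid\beta)=\Lambda(X_i'\beta)$. The link need not be symmetric.

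### 3.1 Arbitrary pSUN Priors

**Theorem 2.** *Consider links of the form*
$$\Lambda(x)=\mathrm E\,\Phi(Sx+U),\tag{4}$$
*where $S>0$ and $U$ are possibly dependent random variables.*

*A. Suppose that $\mathrm E\,e^{\eta U^2}<\infty$ for some $\eta>0$. For every design, every outcome and every $\mathrm{pSUN}_{p,m}$ prior, the posterior is $\mathrm{pSUN}_{p,m+5n}$ with the same $Q_W,\xi,\Omega$.*

*B. Let $\psi\ge0$ be continuous, with $\psi(u)=o(u^2)$ as $|u|\to\infty$. There is a link (4) with $\mathrm E\,e^{\psi(U)}<\infty$ for which a $N(0,1)$ prior and a single observation can give a posterior that is not pSUN for any choice of parameters.*

**Proof:** Section S.4.

When $U=0$, OL need only one latent variable per observation. With the kernel unchanged, asymmetric links need more, because the graph of a selection function of order one on $\mathbb R$ has a centre of symmetry.

### 3.2 A Characterization for Priors with a Gaussian Kernel

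The following criterion can be checked without knowing a mixing distribution. Let $D_\delta=\{x+\mathrm iy:|y|<\delta\langle x\rangle\}$.

**Definition 2.** A positive function $f$ on $\mathbb R$ satisfies the *growth condition* if, for some $C\ge1$ and $0<\delta\le1$, it extends holomorphically to $D_\delta$ and satisfies there
$$|f(x+\mathrm iy)|\le Ce^{Cy^2}f(x).\tag{5}$$

**Theorem 3.** *Let $\Lambda:\mathbb R\to(0,1)$ be real-analytic, and consider the following statements.*

*(i) For $p=n=1$, $X_1=1$ and a $N(0,1)$ prior, the posterior is pSUN, with any kernel, for both values of $Y_1$.*

*(ii) Both $\Lambda$ and $1-\Lambda$ satisfy the growth condition.*

*(iii) For every design, every outcome and every $\mathrm{pSUN}_{p,m}$ prior with a Gaussian kernel, the posterior is $\mathrm{pSUN}_{p,m+20n}$ with a Gaussian kernel.*

*Then (iii) ⇒ (i) ⇒ (ii). If $(\log\Lambda)''$ and $(\log(1-\Lambda))''$ are bounded above, the three statements are equivalent.*

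**Proof:** Sections S.2 and S.3.

The last hypothesis holds whenever $\Lambda$ has a log-concave density, since $\Lambda$ and $1-\Lambda$ are then log-concave. In (iii), $\xi$ and $\Omega$ are also updated.

## 4 Bayesian Multinomial Logistic Regression

Now let $Y_i\in\{1,\dots,K\}$ be independent given $\beta=(\beta_1,\dots,\beta_{K-1})$, with
$$\mathrm P(Y_i=k\mid\beta)=\frac{\exp(X_i'\beta_k)}{\sum_{l=1}^K\exp(X_i'\beta_l)},\qquad\beta_K=0.$$
The Pólya-Gamma scheme of Polson et al. (2013) gives conditional conjugacy for one $\beta_k$ at a time. The next result places the joint posterior in the pSUN family.

**Theorem 4.**

*A. If the prior is pSUN with a Gaussian kernel and $m$ latent variables, the posterior is pSUN with a Gaussian kernel and $m+20n\binom K2$ latent variables.*

*B. Suppose that the prior is Gaussian and that the $X_i$ are nonzero and pairwise non-proportional. Then every pSUN representation of the posterior with a Gaussian kernel has at least $n\binom K2$ latent variables.*

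**Proof:** Section S.5.

## 5 Examples

### 5.1 Normal Variance-Mean Mixtures

The CDF of $\theta V+\sqrt V N$, with $N\sim N(0,1)$ independent of $V>0$, has the form (4) with $S=V^{-1/2}$ and $U=-\theta\sqrt V$. Theorem 2A applies as soon as $V$ has an exponential moment. This covers:

- the asymmetric Laplace link, where $V$ is exponential;
- generalized hyperbolic links, where $V$ has density proportional to $v^{\lambda-1}e^{-a/v-bv}$ with $a,b>0$;
- the links of Prentice (1976), which are the CDFs of the logit of a $\mathrm{Beta}(a,b)$ variable and include every positive power of the logistic CDF.

In the last case $\theta=(a-b)/2$ and $V=\sum_{k\ge0}2E_k/\{(a+k)(b+k)\}$, with independent standard exponentials $E_k$ (Barndorff-Nielsen et al., 1982).

### 5.2 Links Specified by a Density

Let $\Lambda'\propto e^{-H}$, where $H$ is convex and $H''$ has a bounded holomorphic extension to some $D_\delta$. Taylor's formula in $y$ gives (5) for $\Lambda'$. Integration along horizontal half-lines then gives (5) for $\Lambda$ when $x\le0$ and for $1-\Lambda$ when $x\ge0$. Each function is bounded below on the other half-line, so (5) follows there too.

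Hence Theorem 3(iii) holds. An example is $H(x)=\langle x\rangle+(x+\langle x\rangle)^2$, which gives one exponential tail and one Gaussian tail.

### 5.3 Links That Are Not Conjugate

Univariate pSUN densities are bounded below by some $ce^{-Cx^2}$ (Lemma 1). This excludes the log-log and complementary log-log links.

Light tails are not the only obstruction. Let $\Lambda'\propto e^{-H}$ with $H(x)=\sum_{k\in\mathbb Z}2^{-|k|}\langle x-k\rangle$. This density is symmetric, analytic and log-concave, with exponential tails. However, $H'=-\Lambda''/\Lambda'$ grows like $|z-k-\mathrm i|^{-1/2}$ as $z$ approaches $k+\mathrm i$ from below. It is therefore not meromorphic on any $D_\delta$, and conjugacy fails by Theorem 3.

## 6 Conclusion

Neither symmetry nor a scale mixture representation of the link is needed for pSUN conjugacy. For regular links and Gaussian kernels, the condition that decides it is (5).

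Theorem 2 covers all pSUN priors, whereas the positive statements in Theorems 3 and 4 use a Gaussian kernel. We have not characterized the non-analytic conjugate links or tried to minimize the constants 5 and 20. The results are exact representations, and we make no claim about the efficiency of samplers based on them.

## Supplementary Materials: Proofs of Theorems

### S.1 Proof of Theorem 1

**Step 1: shifted half-normal and Rayleigh laws.** Fix $\sigma^2\ge2$ and $c>0$, and put $\lambda=1-\sigma^{-2}\in[1/2,1)$. Let $R\sim N(0,\sigma^2)$ and $Z\mid R\sim N(R,1)$. Set $g(r)=\exp\{-\lambda(r-c/\lambda)^2/2\}$. Completing squares gives
$$\phi_{\sigma^2}(r)\phi(z-r)g(r)=\kappa_c\,\phi_2(z-c)\,\phi_{1/2}\Big(r-\frac{z+c}2\Big),\qquad\kappa_c=\frac1\sigma e^{-c^2/(2\sigma^2-2)}.\tag{6}$$

For $j\in\{0,1\}$, let $r_j\ge c/\lambda$ be the maximizer of $(r-c)^jg(r)$, and define
$$g_j(r)=\sup_{t\ge r}\,(t-c)^jg(t),\qquad\chi_j(r)=\frac{g_j(r)}{g(r)}-(r-c)^j.$$
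The function $g_j$ is continuous, nonincreasing and at most $c+1$. It is constant up to $r_j$ and equals $(r-c)^jg(r)$ afterwards. Thus $\chi_j$ is nonnegative, convex on $(-\infty,r_j]$ and zero on $[r_j,\infty)$, so it is nonincreasing.

Since $\lambda<1$, the function
$$\bar\chi_j(z)=\int\chi_j(r)\,\phi_{1/2}\Big(r-\frac{z+c}2\Big)dr$$
is finite. It is positive, continuous and nonincreasing, and it is $O(\exp\{-((z+c)/2-r_j)^2\})$ as $z\to\infty$. Therefore
$$h_j(z)=\mathbf 1\{z\ge c\}\,\frac{(z-c)^j}{2^{-j}(z-c)^j+\bar\chi_j(z)}$$
is right-continuous and nondecreasing, and tends to $2^j$ at a Gaussian rate.

Multiply (6) by $h_j(z)g_j(r)/g(r)$ and integrate over $r$. The denominator of $h_j$ cancels, leaving
$$\mathrm E[h_j(Z)g_j(R);\,Z\in dz]=\kappa_c\,\mathbf 1\{z\ge c\}(z-c)^j\phi_2(z-c)\,dz.\tag{7}$$
By monotonicity,
$$h_j(Z)g_j(R)=\iint\mathbf 1\{-Z\le-s_1,\ R\le s_2\}\,dh_j(s_1)\,(-dg_j)(s_2).\tag{8}$$
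The measure in (8) is carried by $(0,\infty)^2$, has mass at most $2(c+1)$, and has sub-Gaussian tails. It depends measurably on $c$, because $h_j$ and $g_j$ do.

**Step 2: proof of A.** Given $u\in\mathbb R$, let $c_1=1+2\max(u,0)$ and $c_2=1+2\max(-u,0)$. Take independent copies $(Z_1,R_1)$ and $(Z_2,R_2)$ of $(Z,R)$. Let $\omega_{lj}=h_j(Z_l)g_j(R_l)$, computed with $c=c_l$, and put
$$\omega=\frac{\sqrt\pi}{\kappa_{c_1}\kappa_{c_2}}(\omega_{11}\omega_{20}+\omega_{10}\omega_{21}).$$
By (7), under the weight $\omega$ the pair $(Z_1-c_1,Z_2-c_2)$ has density $\sqrt\pi(z_1+z_2)\phi_2(z_1)\phi_2(z_2)$ on the positive quadrant. The difference of its coordinates has density, at $d$,
$$\frac1{4\sqrt\pi}\int_0^\infty(2z+|d|)\,e^{-\{z^2+(z+|d|)^2\}/4}\,dz=\phi_2(d).$$
With an independent $N_0\sim N(0,1)$, the variable $T_0=(Z_2-Z_1+\sqrt2N_0)/2$ thus satisfies
$$\mathrm E[\omega;\,T_0\in dt]=\phi(t+u)\,dt.\tag{9}$$

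Let $T=(-Z_1,R_1,-Z_2,R_2)$ and $e=(-1,1,-1,1)$. The vector $(T_0,T)$ is centred Gaussian and nondegenerate, and its law does not depend on $u$. By (8), $\omega=\int\mathbf 1\{T\le s\circ e\}\,Q_u(ds)$ for a measure $Q_u$ on $(0,\infty)^4$. Integrating (9) yields
$$\Phi(x+u)=\int\mathrm P(T_0\le x,\ T\le s\circ e)\,Q_u(ds).\tag{10}$$

The mass of $Q_u$ is at most $8\sqrt\pi(c_1+1)(c_2+1)/(\kappa_{c_1}\kappa_{c_2})$. Since $c_1^2+c_2^2\le3+8u^2$, a sufficiently large $\sigma$ makes this at most $Ce^{\eta u^2}$ for all $u$. Apply (10) to each factor in part A, with $x=s_j\ell_j(\beta)$. The result has the form (1) with $k$ blocks of size five, and its mixing measure is finite by (3).

**Step 3: proof of B.** Take $\sigma^2=2$ and $u=0$, so that $T_0\sim N(0,2)$. By (9) and continuity,
$$\int\mathrm P(T\le s\circ e\mid T_0=t)\,Q_0(ds)=\phi(t)/\phi_2(t)=\sqrt2\,e^{-t^2/4}.$$
Given $T_0=t$, we have $T\sim N(t\gamma,\Sigma)$, where $\gamma=(3,-2,-3,2)/4$ and $\Sigma$ is positive definite. Choose $a>0$ with $\Sigma-a^2I$ positive definite. Split the conditional noise into independent parts with covariances $a^2I$ and $\Sigma-a^2I$, and put $t=\sqrt2x$. This gives
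$$\phi(x)=C\,\mathrm E\prod_{l=1}^4\Phi(\alpha_lx+U_l),\qquad\alpha=-\frac{\sqrt2\,\gamma}a,\quad U=\frac{s\circ e+N'}a,\tag{11}$$
where $s$ follows the normalized $Q_0$ and $N'\sim N(0,\Sigma-a^2I)$ is independent of $s$.

Each $\alpha_l$ is nonzero and $U$ is sub-Gaussian. Substitute (11) for each factor in part B, using independent copies of $U$. The new offsets $\alpha_lu_j+U_{jl}$ satisfy (3) with a smaller $\eta$. Part A, applied to the $4k$ functions $\alpha_l\ell_j$, completes the proof. ∎

### S.2 Proof of Theorem 3: Necessity

**Lemma 1.**

*A. Let $G$ be a selection function on $\mathbb R$ with $A=(a_j)$. Let $d(x)$ be the distance from $x$ to the set of points $t_j=-b_j/a_j$ with $a_j\neq0$. There is $\delta>0$, depending only on $\Theta$, such that $G$ extends holomorphically to $\{|y|<\delta d(x)\}$.*

*B. A univariate pSUN density $F$, in the version (2), is continuous off a finite set and is bounded below by some $ce^{-Cx^2}$. It extends holomorphically to some set $\{|x|>B,\ |y|<\delta|x|\}$, on which it satisfies (5).*

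**Proof of A.** Let $J=\{j:a_j\ne0\}$. If $J$ is empty, $G$ is constant. Otherwise normalize $Q$, so that $G(x)=\mathrm P(N\le s\circ(Ax+b))$ with $N\sim N_m(0,\Theta)$ independent of $s\sim Q$.

Fix a component of $\mathbb R\setminus\{t_j\}$, and let $e_j$ be the sign of $x-t_j$ on it. Let $\Delta(z)$ be the diagonal matrix with entries $e_j(z-t_j)$ for $j\in J$ and $1$ otherwise. Under the substitution $N=\Delta(x)v$, the constraints become $v_j\le s_ja_je_j$ for $j\in J$ and $v_j\le s_jb_j$ otherwise. They no longer involve $x$. Hence
$$G(x)=\int\det\Delta(x)\,\phi_\Theta(\Delta(x)v)\,q(v)\,dv,\qquad0\le q\le1,\tag{12}$$
with an integrand that is entire in $x$.

Replace $x$ by $z=x+\mathrm iy$ with $|y|\le d(x)$. The modulus of the integrand is multiplied by at most $2^m\exp(\kappa y^2|v_J|^2)$, where $\kappa=\|\Theta^{-1}\|/2$. Also $|v_J|\le|\Delta(x)v|/d(x)$.

Choose $\gamma>0$ with $\mathrm E\,e^{2\gamma|N|^2}<\infty$, and $\delta\le1$ with $\kappa\delta^2\le\gamma$. Split the integral at $|v_J|=L$. For $|y|<\delta d(x)$, the integral of the modulus is at most
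$$2^me^{\kappa L^2y^2}G(x)+2^m\mathrm E\big[e^{\gamma|N|^2};|N|>Ld(x)\big]\le2^me^{\kappa L^2y^2}G(x)+Ce^{-\gamma L^2d(x)^2}.\tag{13}$$
This is locally bounded, so (12) is holomorphic by the theorems of Fubini and Morera.

**Proof of B.** Restricting $s$ to a bounded set of positive probability shows that $G(x)\ge ce^{-Cx^2}$. For large $|x|$ we have $d(x)\ge|x|/2$. With $L$ large, the last term in (13) is then $O(G(x))$, which gives (5) for $G$.

The kernel has the form $k(x)=\mathrm E[s\,\phi(s(x-\xi))]$ with $s>0$, and it has the same kind of lower bound. It is holomorphic for $|y|<|x-\xi|/2$, where
$$|k(z)|\le e^{L^2y^2/2}k(x)+\sup_{s>L}s\,e^{-3s^2(x-\xi)^2/8}.$$
For large $L$ the last term is $O(k(x))$ as $|x|\to\infty$. The claims follow because $F\propto kG$. ∎

The implication (iii) ⇒ (i) is immediate. Assume (i), and let $f$ be $\Lambda$ or $1-\Lambda$. Apply Lemma 1B to the density proportional to $f\phi$, and divide by $\phi$. This extends $f$, with (5), to $\{|x|>B,\ |y|<\delta|x|\}$.

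Real analyticity extends $f$ to a closed rectangle around $[-B-1,B+1]$, where (5) holds by compactness and positivity. The extensions agree on their overlaps and together cover some $D_{\delta'}$. This proves (ii). ∎

### S.3 Proof of Theorem 3: Sufficiency

The next proof starts from the classical inversion formula for the Weierstrass transform (Hirschman and Widder, 1955). We truncate the formula and then correct it so that the mixing measure is nonnegative. The heat operator is also used, to study identifiability of location-scale mixtures, by Nguyen and Nguyen (2026).

**Lemma 2.** *Let $F$ satisfy the growth condition with constants $C,\delta$. Suppose that $(\log F)''\le C$, $F(0)\ge1/C$ and $F(x)\le Ce^{-\epsilon x^2}$, where $\epsilon>0$. Then*
$$F(x)=\int\phi(sx+u)\,\nu(ds,du),\qquad\int e^{\eta u^2}d\nu\le M,$$
*for a nonnegative measure $\nu$ on $(0,\infty)\times\mathbb R$. The constants $\eta>0$ and $M$ depend only on $C,\delta,\epsilon$.*

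**Proof.** Below, $M$ denotes varying constants that depend only on $C,\delta,\epsilon$. We take $0<\tau\le\tau_0$, with $\tau_0$ sufficiently small in terms of the same quantities.

*Step 1: local bounds.* Let $\ell=\log F$. For real $t$, put
$$h_t(\zeta)=F(t+\zeta)\,e^{-\ell'(t)\zeta}/F(t).$$
By (5) and $\ell''\le C$, we have $|h_t(\zeta)|\le Ce^{C|\zeta|^2}$ whenever $t+\zeta\in D_\delta$. Since $h_t(0)=1$ and $h_t''(0)=\ell''(t)$, Cauchy's estimates give
$$|\ell''|\le M,\qquad|h_t(\mathrm iy)-1|\le M|y|e^{Cy^2}.\tag{14}$$
The inequalities $\ell(\pm1)\le\log C$ and $\ell(0)\ge-\log C$ now bound $|\ell'(0)|$. Thus $|\ell'(x)|\le M\langle x\rangle$ and $F(x)\ge e^{-M\langle x\rangle^2}$.

Put $\rho_0=\delta/4$ and $\rho=\rho(\mu)=\rho_0\langle\mu\rangle$. The rectangle $|x-\mu|\le\rho$, $|y|\le2\rho$ lies in $D_\delta$. Cauchy's estimates on discs of radius $\rho_0$ give
$$|F^{(j)}(\mu+\mathrm iy)|\le Me^{2Cy^2}\qquad(|y|\le\rho,\ j=0,1,2).\tag{15}$$
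With $z_\pm=\mu\pm\mathrm i\rho$ and $\mathcal K(\zeta)=e^{\zeta^2/(2\tau)}/(\mathrm i\sqrt{2\pi\tau})$, define the real functions
$$g_\tau(\mu)=\int_{-\rho}^{\rho}F(\mu+\mathrm iy)\phi_\tau(y)\,dy=\int_{z_-}^{z_+}F(z)\,\mathcal K(z-\mu)\,dz,\qquad w_\tau(\mu)=e^{-\rho^2/(4\tau)}.$$

*Step 2: $g_\tau\ge w_\tau$.* The map $t\mapsto t+\tau\ell'(t)$ has derivative at least $1/2$. Hence there is a unique $t$ with $t+\tau\ell'(t)=\mu$, and
$$|t-\mu|\le2\tau|\ell'(\mu)|\le\rho/2.$$
Move the vertical contour to $\operatorname{Re}z=t$. The new vertical segment contributes
$$F(t)\,e^{(t-\mu)^2/(2\tau)}\int_{-\rho}^\rho h_t(\mathrm iy)\phi_\tau(y)\,dy\ \ge\ F(t)/2,$$
because by (14) the integral, which is real, tends to 1 uniformly as $\tau\to0$. The two horizontal segments contribute, in modulus, at most
$$M\rho\,\tau^{-1/2}e^{C\rho^2-3\rho^2/(8\tau)}\le w_\tau.$$
Therefore $g_\tau-w_\tau\ge\tfrac12e^{-M\langle\mu\rangle^2}-2e^{-\rho_0^2\langle\mu\rangle^2/(4\tau)}\ge0$.

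*Step 3: the truncation error.* Let $\mathcal L=\partial_\tau+\frac12\partial_\mu^2$. This operator annihilates $\mathcal K(z-\mu)$, so only boundary terms remain in $\mathcal Lg$:
$$2\mathcal Lg=\Big[\partial_\mu\{F(z_\pm)\mathcal K(\pm\mathrm i\rho)z_\pm'\}-F(z_\pm)\mathcal K'(\pm\mathrm i\rho)z_\pm'\Big]_-^+.$$
The derivatives $\rho'$ and $\rho''$ are bounded and $\rho\ge\rho_0$. By (15),
$$|\mathcal Lg|\le M\rho\,\tau^{-3/2}e^{2C\rho^2-\rho^2/(2\tau)}\le w.$$
Direct differentiation gives
$$\mathcal Lw=\Big(\frac{\rho^2}{4\tau^2}+\frac{\rho_0^4\mu^2}{8\tau^2}-\frac{\rho_0^2}{4\tau}\Big)w\ \ge\ w.$$
Consequently $v=g-w$ satisfies
$$0\le-\mathcal Lv\le2\mathcal Lw\le Me^{-\rho^2/(8\tau)},\qquad0\le v_{\tau_0}(\mu)\le Me^{-\epsilon\mu^2},\tag{16}$$
where the last bound follows from (5).

*Step 4: the mixture.* By (15), $v_\tau\to F$ uniformly as $\tau\to0$. Also by (15), the functions $v,\partial_\tau v,\partial_\mu v,\partial^2_\mu v$ are bounded when $\tau$ ranges over a compact subset of $(0,\tau_0]$. Integration by parts gives $\partial_\tau(v_\tau*\phi_\tau)=(\mathcal Lv)_\tau*\phi_\tau$. Hence
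$$F=v_{\tau_0}*\phi_{\tau_0}+\int_0^{\tau_0}(-\mathcal Lv)_\tau*\phi_\tau\,d\tau.$$
Now write $\phi_\tau(x-\mu)=s\,\phi(sx+u)$ with $s=\tau^{-1/2}$ and $u=-\mu/\sqrt\tau$. By (16), the resulting measure $\nu$ is nonnegative and satisfies the moment bound with $\eta=\min(\epsilon\tau_0/2,\rho_0^2/16)$. ∎

Assume (ii) and the upper bounds on the second derivatives. Write $f_1=\Lambda$ and $f_0=1-\Lambda$. Let the prior be proportional to $\phi_\Omega(\beta-\xi)G(\beta)$. Choose $\epsilon>0$ so that $\Omega_*^{-1}=\Omega^{-1}-2\epsilon\sum_iX_iX_i'$ is positive definite, and put $\xi_*=\Omega_*\Omega^{-1}\xi$. The posterior is proportional to
$$\phi_{\Omega_*}(\beta-\xi_*)\,G(\beta)\prod_{i=1}^nf_{y_i}(X_i'\beta)\,e^{-\epsilon(X_i'\beta)^2}.\tag{17}$$
Lemma 2 applies to $f_y(x)e^{-\epsilon x^2}$. By Theorem 1B, each factor of the product is a selection function of order 20. This proves (iii). ∎

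### S.4 Proof of Theorem 2

**Proof of A.** The $i$-th likelihood factor is $\mathrm E\,\Phi\{(2y_i-1)(SX_i'\beta+U)\}$. By Theorem 1A it is a selection function of order 5. Multiplying (2) by these $n$ factors proves the claim.

**Proof of B.** Let $N\sim N(0,1)$. The numbers $m_j=\mathrm E\,e^{\psi(-j|N|)}$ are finite, since $\psi(u)=o(u^2)$. Take $J$ independent of $N$ with $\mathrm P(J=j)=p_j\propto2^{-j}/m_j$ for $j\ge1$. Put $S=|N|$ and $U=-J|N|$. Then $\mathrm E\,e^{\psi(U)}<\infty$, and
$$\Lambda'(x)=\frac1\pi\sum_{j\ge1}\frac{p_j}{1+(x-j)^2}.$$
This function is meromorphic on $\mathbb C$, with poles exactly at the points $j\pm\mathrm i$. Thus $\Lambda$ is real-analytic but has no holomorphic extension to any $D_\delta$. Statement (ii) of Theorem 3 fails, and hence so does (i). ∎

### S.5 Proof of Theorem 4

**Proof of A.** Let $r=\binom K2$. Let $\mathcal M$ be the class of functions $\int\prod_{j=1}^r\phi(s_jx_j+u_j)\,d\nu$ on $\mathbb R^r$ with $\nu$ satisfying (3). This class is closed under sums. It is closed under products because
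$$\phi(sx+u)\,\phi(s'x+u')=\phi(v)\,\phi(s''x+u''),$$
where $s''=\sqrt{s^2+s'^2}$, $u''=(su+s'u')/s''$ and $u''^2+v^2=u^2+u'^2$.

Let $\mathcal A$ be the class of functions $f$ such that $f(x)e^{-\epsilon|x|^2}\in\mathcal M$ for every $\epsilon>0$. It is also closed under sums and products.

The logistic CDF is log-concave. It satisfies (5) because $(1+e^{-x})/|1+e^{-z}|$ is bounded on $D_{1/2}$. By Lemma 2, $\mathcal A$ therefore contains the functions $\{1\pm\tanh(x_j/2)\}/2$.

*Step 1: a rational formula.* We use the tree formula for the stationary law of a Markov chain (Anantharam and Tsoucas, 1989). Recovering choice probabilities from a chain of pairwise comparisons is a known idea; see Fotakis et al. (2022).

Index $t\in[-1,1]^r$ by the pairs $a<b$, and put $q_{ab}=(1+t_{ab})/2$ and $q_{ba}=1-q_{ab}$. Define
$$P_k(t)=\sum_{\mathcal T}\prod_{l\ne k}q_{\mathrm{pa}(l),\,l},\qquad P=\sum_kP_k.$$
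Here $\mathcal T$ ranges over the spanning trees on $\{1,\dots,K\}$, and $\mathrm{pa}(l)$ is the parent of $l$ when $\mathcal T$ is rooted at $k$.

Orient each pair in a direction with $q\ge1/2$. Every tournament has a directed Hamiltonian path, so $P\ge2^{1-K}$ on the whole cube.

At $t_{ab}=\tanh\{(\theta_a-\theta_b)/2\}$ we have $q_{ab}=e^{\theta_a}/(e^{\theta_a}+e^{\theta_b})$. A vertex $l$ has $\deg(l)-1+\mathbf 1\{l=k\}$ children. The term of $\mathcal T$ in $P_k$ is thus $e^{\theta_k}$ times a quantity that does not depend on $k$. Hence
$$P_k/P=e^{\theta_k}\Big/\sum_le^{\theta_l}.\tag{18}$$
By the closure properties, $P_k(\tanh(x/2))\in\mathcal A$, with $\tanh$ applied componentwise.

*Step 2: the denominator.* Let $E_R$ be the closed elliptical region with foci $\pm1$ and sum of semiaxes $R$. A function holomorphic near $E_R$ and bounded by $B$ on it has $j$-th Chebyshev coefficient at most $2BR^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1).

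Choose $R>1$ with $\operatorname{Re}P>0$ on $E_R^r$. Then $B_N=\sup_{E_R^r}|P^{-1/N}-1|\to0$ as $N\to\infty$. Applying the coefficient bound in each variable gives
$$P(t)^{-1/N}=1+\sum_{\alpha\in\mathbb N_0^r}a_\alpha\prod_jT_{\alpha_j}(t_j),\qquad|a_\alpha|\le2^rB_NR^{-\sum_j\alpha_j},$$
where the $T_l$ are the Chebyshev polynomials and the $a_\alpha$ are real.

As $\operatorname{Re}z\to\pm\infty$, $\tanh(z/2)\to\pm1$ uniformly in $\operatorname{Im}z$. Hence $\tanh(z/2)$ maps $D_\delta$ into $E_{\sqrt R}$ for small $\delta$. The functions $\psi_l(z)=\frac12R^{-l/2}T_l(\tanh(z/2))$ are then holomorphic on $D_\delta$ with $|\psi_l|\le1/2$. For a large fixed integer $N$,
$$P(\tanh(x/2))^{-1/N}=1+\sum_\alpha b_\alpha\prod_j\psi_{\alpha_j}(x_j),\qquad\sum_\alpha|b_\alpha|\le1.$$

This is a countable convex combination of 1 and of functions
$$1\pm\prod_j\psi_{\alpha_j}(x_j)=2^{1-r}\sum_{e\in\{-1,1\}^r:\ \prod_je_j=\pm1}\ \prod_j\big(1+e_j\psi_{\alpha_j}(x_j)\big).$$
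For fixed $\epsilon$, the functions $(1\pm\psi_l(x))e^{-\epsilon x^2}$ satisfy the hypotheses of Lemma 2 with constants independent of $l$. Indeed $1/2\le|1\pm\psi_l|\le3/2$ on $D_\delta$, and Cauchy's estimates bound the derivatives on $\mathbb R$.

The constants $\eta$ and $M$ are therefore common to all terms, and the convex combination belongs to $\mathcal A$. Its $N$-th power, $1/P(\tanh(x/2))$, belongs to $\mathcal A$ too.

*Step 3: the posterior.* By (18), the $i$-th likelihood factor is a member of $\mathcal A$ evaluated at the $r$ linear forms $X_i'(\beta_a-\beta_b)$. As in (17), take from the Gaussian kernel the factor $\exp[-\epsilon\sum_i\sum_{a<b}\{X_i'(\beta_a-\beta_b)\}^2]$ with $\epsilon$ small. Theorem 1B then gives a selection function of order $20r$ for each observation.

**Proof of B.** Let $G$ be the selection function in a representation with a Gaussian kernel. Then
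$$G(\beta)\prod_{i=1}^n\sum_{k=1}^Ke^{X_i'\beta_k}=e^{q(\beta)}\tag{19}$$
for a polynomial $q$ of degree at most two. The $nr$ forms $X_i'(\beta_a-\beta_b)$ are pairwise non-proportional. It suffices to show that each is proportional to a nonzero row of $A$.

Suppose this fails for some $i,a,b$. The set of $v$ with $X_i'v_a=X_i'v_b>X_i'v_k$ for all $k\neq a,b$ is nonempty and relatively open in the kernel of that form. It therefore contains a point $v$ at which no nonzero row of $A$ vanishes. Choose $w$ with $X_i'(w_a-w_b)=1$.

The function $x\mapsto G(Lv+xw)$ is a univariate selection function with the same $\Theta$. Its points $t_j$ tend to infinity in modulus as $L\to\infty$. By Lemma 1A it extends holomorphically to $|z|<4$ for large $L$. Identity (19) extends to that disc, so none of its factors vanishes there.

However, along this line $\sum_ke^{X_i'(\beta_k-\beta_b)}$ converges locally uniformly to $1+e^z$, which vanishes at $\mathrm i\pi$. By Hurwitz's theorem the sum has a zero in the disc for large $L$, a contradiction. ∎

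## References

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* 8.

Anceschi, N., Fasano, A., Durante, D. and Zanella, G. (2023). Bayesian conjugacy in probit, tobit, multinomial probit and extensions: a review and new results. *J. Amer. Statist. Assoc.* 118.

Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. *Scand. J. Statist.* 33.

Barndorff-Nielsen, O., Kent, J. and Sørensen, M. (1982). Normal variance-mean mixtures and z distributions. *Int. Statist. Rev.* 50.

Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika* 106.

Fasano, A. and Durante, D. (2022). A class of conjugate priors for multinomial probit models which includes the multivariate normal one. *J. Mach. Learn. Res.* 23.

Fotakis, D., Kalavasis, A. and Tzamos, C. (2022). Perfect sampling from pairwise comparisons. *NeurIPS*.

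Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

Karling, M. J., Durante, D. and Genton, M. G. (2024). Conjugacy properties of multivariate unified skew-elliptical distributions. arXiv:2402.09837.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Onorati, P. and Liseo, B. (2022). An extension of the unified skew-normal family of distributions and its application to Bayesian binary regression. arXiv:2209.03474.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya-Gamma latent variables. *J. Amer. Statist. Assoc.* 108.

Prentice, R. L. (1976). A generalization of the probit and logit methods for dose response curves. *Biometrics* 32.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Zhang, Z., Arellano-Valle, R. B., Genton, M. G. and Huser, R. (2023). Tractable Bayes of skew-elliptical link models for correlated binary data. *Biometrics* 79.
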